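# Monotone eigenvalues and a sharp global error bound for Newton-type schemes for semidefinite Riccati equations arising from transport theory

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F45, 65H10, 15A24, 15A42

**Keywords:** Nonsymmetric algebraic Riccati equation; Newton's method; Eigenvalue monotonicity; Hyperbolic rotation; Factored alternating-direction-implicit iteration

**Abstract.** For the nonsymmetric algebraic Riccati equation of transport theory, we prove that all eigenvalues of the coefficient matrices in Newton's method, started from zero, decrease strictly. This settles a problem of Yu, Li and Dong. We then consider all Riccati equations whose block coefficient matrix $M$ is Hermitian positive semidefinite, with no condition on signs or ranks. In this class Newton's method may produce nonreal eigenvalues or break down. We show that both defects disappear if the Newton correction is applied as a hyperbolic rotation. With exact Sylvester solves and any strict contraction as initial guess, the eigenvalues are real and nonincreasing, and their total error satisfies
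$$E_{k+1}\le \frac{E_k^3}{3E_k^2+3gE_k+g^2},$$
where $g\ge0$ is the spectral gap. The bound is attained. It gives cubic decay from the first step if $g>0$, and the factor $1/3$ if $g=0$. The iterates converge to a solution if $g>0$ or $\dim\ker M\le1$. With ADI inner iterations, the error still decays linearly under any fixed ADI error factor below $\sqrt3/2$.

## 1. Introduction

The discretization of a half-space problem in transport theory leads to the nonsymmetric algebraic Riccati equation (NARE) [1,2]
$$\mathcal R(X)=XCX-AX-XD+B=0 \tag{1.1}$$
with
$$A=\Delta-eq^T,\qquad D=\Gamma-qe^T,\qquad B=ee^T,\qquad C=qq^T. \tag{1.2}$$
Here $e=(1,\dots,1)^T$, $\Delta=\mathrm{Diag}(\delta_1,\dots,\delta_n)$, $\Gamma=\mathrm{Diag}(\gamma_1,\dots,\gamma_n)$ and
$$q_i=\frac{c_i}{2\omega_i},\qquad \delta_i=\frac1{c\omega_i(1+\alpha)},\qquad \gamma_i=\frac1{c\omega_i(1-\alpha)},$$
where $\alpha\in[0,1)$ and $c\in(0,1]$. The quadrature nodes satisfy $0<\omega_n<\dots<\omega_1<1$, and the weights $c_i>0$ sum to one. The physical solution is the minimal positive solution $X^*$.

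Guo and Laub [3] proved that Newton's method
$$(A-X^{(k)}C)X^{(k+1)}+X^{(k+1)}(D-CX^{(k)})=B-X^{(k)}CX^{(k)},\qquad X^{(0)}=0, \tag{1.3}$$
increases entrywise to $X^*$; see [4] for general equations associated with M-matrices. Lu [5] gave a vector form of the method, and Bini, Iannazzo and Poloni [6] implemented a step in $O(n^2)$ flops. Mehrmann and Xu [7] expressed $X^*$ through the roots of a secular equation. Newton-like methods of higher order were analyzed in [8,9], again by means of the entrywise order.

Yu, Li and Dong [1] observed that, for the data (1.2), the coefficient matrices in (1.3) have real positive eigenvalues and the right-hand side has low rank. Each step can therefore be computed by the factored alternating-direction-implicit (FADI) iteration [10] with Wachspress's optimal parameters [11]. They proved that the smallest eigenvalues decrease with $k$, and left the monotonicity of the other eigenvalues as an open problem [1, Section 4.1].

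In this paper we first solve that problem (Theorem 4.1). Our main purpose is to find a Newton method that keeps this spectral structure beyond the rank-one model. We let $X$ be a complex $m\times n$ matrix and assume only that
$$M=\begin{bmatrix}D&-C\\-B&A\end{bmatrix}\quad\text{is Hermitian positive semidefinite.} \tag{1.4}$$

The transport equation belongs to this class. Indeed, with $w_i=\sqrt{q_i}$, the new unknown $\mathrm{diag}(w)X\,\mathrm{diag}(w)$ satisfies (1.1) with
$$A=\Delta-ww^T,\qquad D=\Gamma-ww^T,\qquad B=C=ww^T, \tag{1.5}$$
and (1.4) holds because $\sum_iq_i(\delta_i^{-1}+\gamma_i^{-1})=c\le1$. More generally, consider a discrete ordinate system $\omega_i\varphi_i'+\varphi_i=\sum_jk_{ij}c_j\varphi_j$ with nonzero nodes of both signs. It gives $M=\Omega^{-1/2}(I-K)\Omega^{-1/2}$, where $\Omega=\mathrm{Diag}(|\omega_i|)$ and $K=(\sqrt{c_ic_j}\,k_{ij})$. So (1.4) covers every symmetric scattering kernel with $K\preceq I$, whatever its rank and signs. It also covers the Riccati equation of the random phase approximation for a stable reference state [12].

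Under (1.4), the matrix $H=\mathrm{Diag}[I_n,-I_m]M$ has real eigenvalues
$$-\lambda_m\le\dots\le-\lambda_1\le0\le\tau_1\le\dots\le\tau_n. \tag{1.6}$$
We call $g=\lambda_1+\tau_1$ the gap; the critical case is $g=0$.

Iteration (1.3) is not reliable in this class. It can produce nonreal eigenvalues as soon as $B$ has rank two, and it can break down (Section 5). We replace it by the *hyperbolic Newton method*
$$\begin{cases}Z_k=X_k^H(I-X_kX_k^H)^{-1},\\ \big(A-X_kC-\mathcal R(X_k)Z_k\big)W_k+W_k\big(D-CX_k-Z_k\mathcal R(X_k)\big)=\mathcal R(X_k),\\ X_{k+1}=X_k+W_k(I+Z_kW_k)^{-1}.\end{cases} \tag{1.7}$$
Setting $Z_k=0$ would give back Newton's method. A step needs one Sylvester equation and no line search. For every $M$ satisfying (1.4) and every $X_0$ with $\|X_0\|<1$, we prove the following.

- The iteration is well defined, with a minimum norm convention for singular Sylvester equations. The rank of the residual never increases.
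- The eigenvalues of the two coefficient matrices are real, and each is nonincreasing in $k$. Their limits are $\lambda_1,\dots,\lambda_m$ and $\tau_1,\dots,\tau_n$.
- Let $E_k$ be the sum of the eigenvalue errors of either coefficient matrix. Then $E_k\le3^{-k}E_0$. If $g>0$ and $E_0>0$, then
$$E_k\le\frac{g}{(1+g/E_0)^{3^k}-1}. \tag{1.8}$$
Scalar equations attain (1.8), and attain the first bound when $g=0$.
- The residuals tend to zero. If $g>0$ or $\dim\ker M\le1$, then $X_k$ converges to a solution, which for (1.5) is the minimal positive one.

Thus, for given $E_0$ and $g$, no matrix equation is harder for the method than a scalar one. Neither the dimensions nor the norm of $M$ enter these bounds.

The construction behind (1.7) is the analogue, for an indefinite inner product, of Newton's method for invariant subspaces [13,14], which is locally cubic for Hermitian matrices. Absil and Van Dooren [15] proved local cubic convergence of a related Rayleigh quotient iteration that allows indefinite inner products. Veselić [16] used plane hyperbolic rotations in a Jacobi method for definite pairs. Our error measure comes from the trace minimization principle of [17,18]. For such minimization problems, Tiep and Son [19] gave a globally convergent gradient method, and Sato [20] developed Newton and trust-region methods. To our knowledge, the eigenvalue monotonicity and the global bounds for the undamped iteration are new.

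Section 2 prepares the hyperbolic rotations and the error measure. Section 3 derives the scheme and its FADI version. Section 4 contains the eigenvalue properties and the convergence theorems, and Section 5 gives examples. All results concern exact arithmetic.

We use the following notation. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle V,W\rangle=\mathrm{Re}\,\mathrm{tr}(V^HW)$. The symbols $\preceq$ and $\prec$ refer to the semidefinite order. The spectrum $\sigma(\cdot)$ is counted with multiplicities. A strict contraction is a matrix $X$ with $\|X\|<1$. We put $\Sigma=\mathrm{Diag}[I_n,-I_m]$. Except in Theorem 4.1, assumption (1.4) is in force, so $C=B^H$.

## 2. Hyperbolic rotations for the Riccati equation with a semidefinite structure

The material of this section is largely classical; see [17,18,21]. We include proofs in the form needed later.

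For a strict contraction $X$, put $F_X=I-XX^H$, $G_X=I-X^HX$ and
$$U(X)=\begin{bmatrix}I&X^H\\X&I\end{bmatrix}\mathrm{Diag}[G_X^{-1/2},F_X^{-1/2}].$$
Since $XG_X^{-1/2}=F_X^{-1/2}X$, this hyperbolic rotation is Hermitian, $U(X)^{-1}=U(-X)$ and $U(X)\Sigma U(X)=\Sigma$.

Every $T$ with $T^H\Sigma T=\Sigma$ can be written as
$$T=U(X)V,\qquad \|X\|<1,\quad V\text{ block diagonal and unitary.} \tag{2.1}$$
Indeed, the form $z^H\Sigma z$ is positive definite on the span of the first $n$ columns of $T$. This span is therefore the range of $\begin{bmatrix}I\\X\end{bmatrix}$ for a unique strict contraction $X$. The matrix $V=U(X)^{-1}T$ has a zero $(2,1)$ block and satisfies $V^H\Sigma V=\Sigma$, which gives (2.1).

Define
$$M_X=U(X)MU(X)=\begin{bmatrix}D_X&-B_X^H\\-B_X&A_X\end{bmatrix}.$$
Then $M_X\succeq0$, and $\Sigma M_X=U(X)^{-1}HU(X)$ is similar to $H$. The blocks are
$$\begin{aligned}D_X&=G_X^{-1/2}(D-CX-X^HB+X^HAX)G_X^{-1/2},\\ A_X&=F_X^{-1/2}(A-XC-BX^H+XDX^H)F_X^{-1/2},\\ B_X&=F_X^{-1/2}\mathcal R(X)G_X^{-1/2}.\end{aligned} \tag{2.2}$$

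**Lemma 2.1.** *(i) There are matrices $P\succeq0$, $Q\succeq0$ and $S$ with $\|S\|\le1$ such that*
$$A=P+SQS^H,\qquad D=Q+S^HPS,\qquad B=PS+SQ. \tag{2.3}$$
*If $M\succ0$, there is a strict contraction $S$ with $B_S=0$. For any such $S$, (2.3) holds with*
$$P=F_S^{-1/2}A_SF_S^{-1/2},\qquad Q=G_S^{-1/2}D_SG_S^{-1/2}. \tag{2.4}$$

*(ii) The eigenvalues of $H$ can be ordered as in (1.6). Any $S$ as in (i) solves (1.1), with $\sigma(D-CS)=\{\tau_j\}$ and $\sigma(A-SC)=\{\lambda_i\}$.*

*(iii) $M-s\Sigma\succ0$ for $-\lambda_1<s<\tau_1$.*

**Proof.** (i) The relations (2.3) are the blocks of the identity
$$M=\begin{bmatrix}I&-S^H\\-S&I\end{bmatrix}\begin{bmatrix}Q&0\\0&P\end{bmatrix}\begin{bmatrix}I&-S^H\\-S&I\end{bmatrix}. \tag{2.5}$$
Let $M\succ0$. Simultaneous diagonalization of $M$ and $\Sigma$ by congruence gives $T$ such that $T^H\Sigma T=\Sigma$ and $T^HMT$ is diagonal. Write $T=U(S)V$ as in (2.1). Then $B_S=0$. Whenever $B_S=0$, the identity $M=U(-S)M_SU(-S)$ is (2.5) with the matrices (2.4).

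For singular $M$, apply this to $M+\varepsilon I$. The resulting matrices satisfy $\|S\|<1$, $0\preceq P\preceq A+\varepsilon I$ and $0\preceq Q\preceq D+\varepsilon I$. Hence they converge along a sequence $\varepsilon\to0$.

(ii) For any $X$, substitution of (2.3) gives
$$\mathcal R(X)=(S-X)Q(I-S^HX)+(I-XS^H)P(S-X). \tag{2.6}$$
Thus $\mathcal R(S)=0$, and $H$ is similar to a block triangular matrix with diagonal blocks $D-CS$ and $-(A-SC)$. Moreover,
$$D-CS=Q(I-S^HS),\qquad A-SC=(I-SS^H)P. \tag{2.7}$$
Products of two positive semidefinite matrices have nonnegative eigenvalues, and (ii) follows.

(iii) The matrix $M-s\Sigma=\Sigma(H-sI)$ is nonsingular on the stated interval. If $M\succ0$, the interval contains $0$, and the claim follows by continuity in $s$. In general, approximation by $M+\varepsilon I$ gives $M-s\Sigma\succeq0$, and nonsingularity gives the claim. □

Fix $S,P,Q$ as in Lemma 2.1. On $m\times n$ matrices define the operators
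$$\mathcal LV=AV+VD,\qquad \mathcal L_0V=PV+VQ,\qquad \mathcal L_1V=SQS^HV+VS^HPS.$$
They are self-adjoint and positive semidefinite, and (2.3) gives
$$\mathcal L=\mathcal L_0+\mathcal L_1,\qquad B=\mathcal L_0S. \tag{2.8}$$
We write $\langle V,W\rangle_{\mathcal L}=\langle V,\mathcal LW\rangle$. The seminorms defined by $\mathcal L$ and $\mathcal L_0$ are denoted by $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_0$, so that $\|V\|_0\le\|V\|_{\mathcal L}$.

Let $\lambda_i(X)$ and $\tau_j(X)$ be the eigenvalues of $A_X$ and $D_X$ in increasing order. Our error measure is
$$E(X)=\sum_{j=1}^n\big(\tau_j(X)-\tau_j\big)=\sum_{i=1}^m\big(\lambda_i(X)-\lambda_i\big). \tag{2.9}$$
The two sums agree because $\mathrm{tr}\,D_X-\mathrm{tr}\,A_X=\mathrm{tr}\,H$. From (2.2) we obtain
$$E(X)=E(0)+\langle XG_X^{-1},\,\mathcal LX-2B\rangle. \tag{2.10}$$

**Lemma 2.2.** *Let $X$ be a strict contraction and let $\mu=\lambda_{\min}(P)+\lambda_{\min}(Q)$.*

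*(i) $\lambda_i(X)\ge\lambda_i$ and $\tau_j(X)\ge\tau_j$ for all $i$ and $j$.*

*(ii) $\|S-X\|_0^2\le E(X)\le\|S-X\|_0^2/(1-\|X\|^2)$.*

*(iii) $\|\mathcal R(X)\|_F^2\le4(\|A\|+\|D\|)E(X)$ and $\mu\|S-X\|_F^2\le E(X)$. Moreover, $\mu\ge g$, and $\mu>0$ if $\dim\ker M\le1$.*

**Proof.** (i) We have $D\succeq Q\succeq Q^{1/2}(I-S^HS)Q^{1/2}$. By (2.7), the last matrix has the eigenvalues $\tau_j$. Hence $\tau_j(0)\ge\tau_j$ and $\lambda_{\min}(Q)\ge\tau_1$. The same argument applies to $A$ and $P$, and in particular $\mu\ge g$. Applying this to $M_X$ in place of $M$ proves (i).

(ii) Put $R=S-X$. By (2.5),
$$G_X^{1/2}D_XG_X^{1/2}=(I-X^HS)Q(I-S^HX)+R^HPR.$$
We use Hua's identity
$$(I-S^HX)G_X^{-1}(I-X^HS)=I-S^HS+R^HF_X^{-1}R.$$
It follows by expansion from $XG_X^{-1}=F_X^{-1}X$, $F_X^{-1}=I+XG_X^{-1}X^H$ and $G_X^{-1}=I+X^HF_X^{-1}X$. Taking traces and using (2.7), we get
$$E(X)=\mathrm{tr}(PRG_X^{-1}R^H)+\mathrm{tr}(QR^HF_X^{-1}R). \tag{2.11}$$
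Both $F_X^{-1}$ and $G_X^{-1}$ lie between $I$ and $(1-\|X\|^2)^{-1}I$, which proves (ii).

(iii) By (2.6) and the Cauchy–Schwarz inequality,
$$\|\mathcal R(X)\|_F\le2(\|RQ\|_F+\|PR\|_F)\le2(\|P\|+\|Q\|)^{1/2}\|R\|_0.$$
Also $P\preceq A$, $Q\preceq D$ and $\mu\|R\|_F^2\le\|R\|_0^2$. So the two estimates follow from (ii). If $\mu=0$, then $P$ and $Q$ are both singular, and (2.5) gives $\dim\ker M\ge2$. □

## 3. Hyperbolic Newton iterative schemes

### 3.1. Hyperbolic Newton iteration method

Given a strict contraction $X$, we take one Newton step from zero for the rotated equation. That is, we solve
$$A_XY+YD_X=B_X. \tag{3.1}$$
By (2.10), applied to $M_X$, this minimizes the quadratic Taylor polynomial of the error in the rotated coordinates. The next bound is a form of the matrix arithmetic–geometric mean inequality [22].

**Proposition 3.1.** *Eq. (3.1) is solvable, and its solution $Y$ of minimum Frobenius norm satisfies $\|Y\|\le1/2$. The solution is unique if $g>0$ or $\dim\ker M\le1$.*

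**Proof.** Since $M_X$ also satisfies (1.4), we drop the subscript $X$. Positive semidefiniteness gives
$$|y^HBx|^2\le(y^HAy)(x^HDx) \tag{3.2}$$
for all vectors $x,y$. Use orthonormal eigenbases of $A$ and $D$, with eigenvalues $a_i$ and $d_j$. Then $B_{ij}=0$ whenever $a_id_j=0$. The minimum norm solution vanishes at these entries and equals $B_{ij}/(a_i+d_j)$ at the others. Hence $Y=\int_0^\infty e^{-tA}Be^{-tD}dt$. For unit vectors $x,y$, (3.2) yields
$$|y^HYx|^2\le\int_0^\infty y^HAe^{-2tA}y\,dt\int_0^\infty x^HDe^{-2tD}x\,dt\le\frac14.$$
The last assertion follows from $\mathcal L\succeq\mathcal L_0\succeq\mu I$ and Lemma 2.2(iii). □

So $U(Y)$ is always defined, and we can compose the two rotations.

**Proposition 3.2.** *Let $X$ and $Y$ be strict contractions. Put*
$$Z=X^HF_X^{-1},\qquad W=F_X^{1/2}YG_X^{1/2},\qquad X_+=X+W(I+ZW)^{-1}.$$
*Then $X_+$ is a well-defined strict contraction, and $(M_X)_Y=V^HM_{X_+}V$ for a block diagonal unitary $V$. Moreover,*
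$$A-XC-\mathcal R(X)Z=F_X^{1/2}A_XF_X^{-1/2},\qquad D-CX-Z\mathcal R(X)=G_X^{-1/2}D_XG_X^{1/2}. \tag{3.3}$$
*Consequently, $Y$ solves (3.1) if and only if $W$ solves the Sylvester equation in (1.7) with $X_k=X$.*

**Proof.** The matrix $I+ZW$ is similar to $I+X^HY$, so it is nonsingular. Since $F_X^{-1}=I+XZ$,
$$U(X)\begin{bmatrix}I\\Y\end{bmatrix}G_X^{1/2}=\begin{bmatrix}I+ZW\\X(I+ZW)+W\end{bmatrix}=\begin{bmatrix}I\\X_+\end{bmatrix}(I+ZW).$$
Thus (2.1) gives $\|X_+\|<1$ and $U(X)U(Y)=U(X_+)V$, which proves the first assertion. The formulas (3.3) follow from (2.2), from $Z=G_X^{-1}X^H$, and from the identities
$$\begin{aligned}A-XC-BX^H+XDX^H&=(A-XC)F_X-\mathcal R(X)X^H,\\ D-CX-X^HB+X^HAX&=G_X(D-CX)-X^H\mathcal R(X).\end{aligned}$$
Finally, multiply (3.1) by $F_X^{1/2}$ on the left and by $G_X^{1/2}$ on the right. □

**Algorithm 1.** Hyperbolic Newton Algorithm.

Inputs: coefficients satisfying (1.4) and a strict contraction $X_0$, for instance $X_0=0$.

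For $k=0,1,2,\dots$, do

1. Compute $\mathcal R(X_k)$ and $Z_k:=X_k^H(I-X_kX_k^H)^{-1}$.
2. Solve the Sylvester equation in (1.7) for $W_k$. If it is singular, take the solution that minimizes $\|F_{X_k}^{-1/2}W_kG_{X_k}^{-1/2}\|_F$.
3. Set $X_{k+1}:=X_k+W_k(I+Z_kW_k)^{-1}$.

**Remark.** Replacing $M$ by $M_X$ changes neither $\lambda_i$ nor $\tau_j$. By Proposition 3.2, the step from $X$ to $X_+$ for $M$ is equivalent to the step from $0$ to $Y$ for $M_X$. In the analysis of a single step we may therefore assume that the current iterate is $0$, the next iterate is $Y$, and $\mathcal LY=B$. We call this the *normalized step*.

### 3.2. Hyperbolic Newton–FADI iteration method

By (3.3), the Sylvester equation in Algorithm 1 is similar to one with Hermitian positive semidefinite coefficients. Real ADI parameters are therefore sufficient. For $p_1,\dots,p_J>0$, put
$$r_j(x)=\prod_{l=1}^j\frac{p_l-x}{p_l+x},\qquad f_j(x)=\frac{\sqrt{2p_j}\,r_{j-1}(x)}{p_j+x},\qquad r=r_J.$$
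A telescoping sum gives
$$(x+y)\sum_{j=1}^Jf_j(x)f_j(y)=1-r(x)r(y). \tag{3.4}$$
In the normalized step, $J$ FADI iterations from zero, with the same parameters on both sides, produce [10]
$$\widetilde Y=Y-r(A)Yr(D)=\sum_{j=1}^Jf_j(A)Bf_j(D). \tag{3.5}$$
The *ADI error factor* $\eta$ is the maximum of $|r(a)r(d)|$ over the positive eigenvalues $a$ and $d$ of the two coefficient matrices. We set $\eta=0$ if there is no such pair.

**Proposition 3.3.** *For arbitrary positive parameters, $\|\widetilde Y\|\le1/2$ and $\|\widetilde Y-Y\|_{\mathcal L}\le\eta\|Y\|_{\mathcal L}$.*

**Proof.** By (3.4), $\sum_jxf_j(x)^2\le1/2$ for $x\ge0$. Hence, for unit vectors $x,y$, (3.2) gives
$$|y^H\widetilde Yx|^2\le\sum_jy^HAf_j(A)^2y\ \sum_jx^HDf_j(D)^2x\le\frac14.$$
In the eigenbases of $A$ and $D$ we have $\|V\|_{\mathcal L}^2=\sum(a_i+d_j)|V_{ij}|^2$ and $(Y-\widetilde Y)_{ij}=r(a_i)r(d_j)Y_{ij}$. Since $Y_{ij}=0$ when $a_id_j=0$, the second estimate follows. □

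**Algorithm 2.** Hyperbolic Newton–FADI Algorithm.

Proceed as in Algorithm 1, with step 2 replaced by the following.

2′. Choose $p_1,\dots,p_{J_k}>0$, and compute $W_k$ by $J_k$ FADI iterations from zero for the Sylvester equation in (1.7).

By (3.3), the computed matrix is $F_{X_k}^{1/2}\widetilde YG_{X_k}^{1/2}$. Propositions 3.2 and 3.3 show that Algorithm 2 is well defined for all positive parameters and all $J_k\ge1$.

## 4. Eigenvalue properties and convergence

### 4.1. Eigenvalue properties

We begin with the classical iteration (1.3) for the data (1.2). With $u^{(k)}=X^{(k)}q+e$ and $v^{(k)}=(X^{(k)})^Tq+e$, its coefficient matrices are $\Delta-u^{(k)}q^T$ and $\Gamma-q(v^{(k)})^T$.

We use two known facts. The iterates increase strictly in every entry and converge to $X^*$ [3, Theorem 2.1]. For every $k\ge0$, the eigenvalues of the coefficient matrices satisfy [1, Theorem 4.2 and Corollary 4.3]
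$$0<\lambda_1^{(k)}<\delta_1<\dots<\lambda_n^{(k)}<\delta_n,\qquad 0<\tau_1^{(k)}<\gamma_1<\dots<\tau_n^{(k)}<\gamma_n. \tag{4.1}$$

**Theorem 4.1.** *For Newton's method (1.3) with the data (1.2), including the critical case,*
$$\lambda_i^{(k+1)}<\lambda_i^{(k)}\quad\text{and}\quad\tau_i^{(k+1)}<\tau_i^{(k)}\qquad(i=1,\dots,n;\ k\ge0).$$

**Proof.** Put $u^{(-1)}=v^{(-1)}=0$. Eq. (1.3) is equivalent to
$$\Delta X^{(k+1)}+X^{(k+1)}\Gamma=u^{(k+1)}(v^{(k)})^T+u^{(k)}(v^{(k+1)})^T-u^{(k)}(v^{(k)})^T, \tag{4.2}$$
and (4.2) also holds for $k=-1$. Define
$$a_k(x)=1-q^T(\Delta-xI)^{-1}u^{(k)},\qquad b_k(x)=1-q^T(\Gamma+xI)^{-1}v^{(k)}.$$
Write the left side of (4.2) as $(\Delta-xI)X^{(k+1)}+X^{(k+1)}(\Gamma+xI)$. Multiplication by $q^T(\Delta-xI)^{-1}$ on the left and by $(\Gamma+xI)^{-1}q$ on the right gives
$$(b_0-b_{k+1})+(a_0-a_{k+1})=(1-a_{k+1})(1-b_k)+(1-a_k)(1-b_{k+1})-(1-a_k)(1-b_k).$$
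This simplifies to
$$a_{k+1}b_k+a_kb_{k+1}-a_kb_k=a_0+b_0-1\qquad(k\ge-1). \tag{4.3}$$
It is Newton's recurrence for a scalar factorization problem, of the kind used by Wilson [23]. The right side does not depend on $k$.

Let $k\ge0$ and $x=\lambda_i^{(k)}$, so that $a_k(x)=0$. Comparing (4.3) for $k$ and $k-1$, we obtain
$$a_{k+1}(x)\,b_k(x)=a_{k-1}(x)\big(b_k(x)-b_{k-1}(x)\big).$$
Here $b_k(x)=\prod_j(\tau_j^{(k)}+x)/(\gamma_j+x)>0$, and $b_k(x)<b_{k-1}(x)$ because $v^{(k)}>v^{(k-1)}$. Hence
$$a_{k-1}(\lambda_i^{(k)})>0\quad\text{implies}\quad a_{k+1}(\lambda_i^{(k)})<0. \tag{4.4}$$

Put $\delta_0=0$. For $k\ge0$, the function $a_k$ is strictly decreasing on $(\delta_{i-1},\delta_i)$, and $\lambda_i^{(k)}$ is its zero there. So the conclusion of (4.4) says that $\lambda_i^{(k+1)}<\lambda_i^{(k)}$. For $k\ge1$, its hypothesis says that $\lambda_i^{(k)}<\lambda_i^{(k-1)}$. For $k=0$, the hypothesis holds because $a_{-1}=1$. Induction proves the first assertion. Transposing (4.2) exchanges $(\Delta,u)$ with $(\Gamma,v)$ and proves the second. □

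This proof depends on the rank-one structure. For Algorithm 1 no such structure is needed.

**Theorem 4.2.** *Assume (1.4), and let $\{X_k\}$ be generated by Algorithm 1 from any strict contraction. The coefficient matrices in (1.7) are diagonalizable, with the real eigenvalues $\lambda_i(X_k)$ and $\tau_j(X_k)$. For all $i,j,k$,*
$$\lambda_i\le\lambda_i(X_{k+1})\le\lambda_i(X_k),\qquad\tau_j\le\tau_j(X_{k+1})\le\tau_j(X_k).$$
*Moreover, $\mathrm{rank}\,\mathcal R(X_{k+1})\le\mathrm{rank}\,\mathcal R(X_k)$.*

**Proof.** The first assertion is (3.3), and the lower bounds are Lemma 2.2(i). Consider the normalized step. Substituting $B=AY+YD$, we find
$$D-CY-Y^HB+Y^HAY=G_YDG_Y-Y^HYDY^HY-Y^HAY\preceq G_YDG_Y.$$
Therefore $D_Y\preceq G_Y^{1/2}DG_Y^{1/2}$. The last matrix has the same eigenvalues as $D^{1/2}G_YD^{1/2}$, and $D^{1/2}G_YD^{1/2}\preceq D$. Hence $\tau_j(Y)\le\tau_j(0)$. In the same way,
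$$A-YC-BY^H+YDY^H=F_YAF_Y-YY^HAYY^H-YDY^H\preceq F_YAF_Y$$
gives $\lambda_i(Y)\le\lambda_i(0)$. Finally, $\mathcal R(Y)=YB^HY$ has rank at most that of $B$. By (2.2), the normalization preserves the ranks of the residuals. □

In particular, let $X_0=0$. Then every Sylvester equation in Algorithm 1 has real spectra and a right-hand side of rank at most $\mathrm{rank}\,B$. Its coefficients differ from $A$ and $D$ by matrices of rank at most $2\,\mathrm{rank}\,B$. This is the structure that motivated the use of FADI in [1].

### 4.2. Convergence of Algorithm 1

In the next two lemmas we consider the normalized step and write
$$E=E(0)>0,\qquad\rho=\frac E{E+g}\in(0,1].$$
Note that $E(1-\rho)=g\rho$. We first sharpen Proposition 3.1.

**Lemma 4.3.** *The Newton correction satisfies $\|Y\|\le\sqrt\rho/(1+\rho)$.*

**Proof.** For $g=0$ this is Proposition 3.1. Let $g>0$, and put $x=\sqrt\rho\in(0,1)$ and $y=\|Y\|$. Choose unit vectors with $Yv=yu$ and $Y^Hu=yv$, and let $\ell=u^HAu+v^HDv\ge g$. From $B=AY+YD$ we get $u^HBv=\ell y$.

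We test with $X=xuv^H$. By (2.10) and $E(X)\ge0$,
$$\ell(2xy-x^2)\le E(1-x^2)=gx^2.$$
By Lemma 2.2(i) and (2.2),
$$g\le u^HA_Xu+v^HD_Xv=\frac{\ell(1+x^2-4xy)}{1-x^2}.$$
Together these give $(1-x^2)(2xy-x^2)\le x^2(1+x^2-4xy)$, that is, $y\le x/(1+x^2)$. □

The next lemma is the main estimate. Its proof uses the freedom to shift the spectrum without changing the equation.

**Lemma 4.4.** *For every strict contraction $V$,*
$$\sqrt{(1-\|V\|^2)E(V)}\le\frac\rho{1+\rho}\sqrt E+\|V-Y\|_{\mathcal L}. \tag{4.5}$$

**Proof.** By Lemma 2.2(ii) and the triangle inequality, it is enough to prove
$$\|S-Y\|_0^2\le\frac{\rho^2E}{(1+\rho)^2}. \tag{4.6}$$
Put $R=S-Y$ and $\theta=\langle S,\mathcal L_1S\rangle$. From $\mathcal LY=B$ and (2.8),
$$\mathcal L_0R=\mathcal L_1Y. \tag{4.7}$$
Furthermore,
$$E=\mathrm{tr}(PSS^H)+\mathrm{tr}(QS^HS),\qquad\theta=\mathrm{tr}\big(P(SS^H)^2\big)+\mathrm{tr}\big(Q(S^HS)^2\big)\le\|S\|^2E. \tag{4.8}$$

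*The case $g=0$.* Since $\mathcal L_1\succeq0$ and $R+Y=S$, (4.7) gives
$$\|R\|_0^2=\langle R,\mathcal L_1Y\rangle\le\tfrac14\langle R+Y,\mathcal L_1(R+Y)\rangle=\frac\theta4\le\frac E4.$$
This is (4.6) with $\rho=1$.

*The case $g>0$.* For $-\lambda_1<s<\tau_1$, the matrix $M-s\Sigma$ is positive definite, and $(M-s\Sigma)_V=M_V-s\Sigma$. Replacing $M$ by it changes $\lambda_i$ and $\tau_j$ to $\lambda_i+s$ and $\tau_j-s$. It leaves $\mathcal R$, $\mathcal L$, $Y$, $g$ and the function $E(\cdot)$ unchanged, and hence also the assertion (4.5). We may thus assume that $M\succ0$, $\|S\|<1$ and (2.4) holds. We may also shift again, keeping the same $S$. Note that $S\ne0$, because $E>0$.

We now choose the shift. Put
$$\phi_D(s)=\mathrm{tr}\big(S(D_S-sI)S^H\big),\qquad\phi_A(s)=\mathrm{tr}\big(S^H(A_S+sI)S\big).$$
Their sum is independent of $s$. By (2.4) and (4.8), it equals $E-\theta$. Define
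$$\kappa=\frac{E-\theta}g,\qquad h(s)=\phi_D(s)-\kappa(\lambda_1+s).$$
Since $D_S\succeq\tau_1I$ and $A_S\succeq\lambda_1I$,
$$h(-\lambda_1)\ge g\|S\|_F^2>0,\qquad h(\tau_1)=-\phi_A(\tau_1)\le-g\|S\|_F^2<0.$$
So $h$ has a zero in $(-\lambda_1,\tau_1)$. We shift by this zero, which does not change $E$, $\theta$ or $\kappa$. For the shifted problem,
$$\mathrm{tr}(SD_SS^H)=\kappa\lambda_1,\qquad\mathrm{tr}(S^HA_SS)=\kappa\tau_1.$$
The norm of a positive semidefinite matrix is at most its trace. Hence
$$SD_SS^H\preceq\kappa\lambda_1I\preceq\kappa A_S,\qquad S^HA_SS\preceq\kappa\tau_1I\preceq\kappa D_S.$$
Congruence by $F_S^{-1/2}$ and $G_S^{-1/2}$, respectively, gives $SQS^H\preceq\kappa P$ and $S^HPS\preceq\kappa Q$. Therefore
$$0\preceq\mathcal L_1\preceq\kappa\mathcal L_0. \tag{4.9}$$

Next we bound $\kappa$ from below. From $P\succeq\lambda_1F_S^{-1}$ and $Q\succeq\tau_1G_S^{-1}$ we get $E\ge g\|S\|^2/(1-\|S\|^2)$, that is, $\|S\|^2\le\rho$. By (4.8), $\theta\le\rho E$, and so
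$$\kappa\ge E(1-\rho)/g=\rho. \tag{4.10}$$

The operator $\mathcal T=\mathcal L_0^{-1}\mathcal L_1$ is self-adjoint for the inner product $\langle\cdot,\mathcal L_0\,\cdot\rangle$. By (4.9), its eigenvalues $t_l$ lie in $[0,\kappa]$. By (4.7), $R=(I+\mathcal T)^{-1}\mathcal TS$. If $S_l$ are the components of $S$ in the eigenspaces of $\mathcal T$, then
$$\|R\|_0^2=\sum_l\frac{t_l^2}{(1+t_l)^2}\|S_l\|_0^2,\qquad\sum_lt_l\|S_l\|_0^2=\theta=E-g\kappa.$$
The maximum of $t/(1+t)^2$ on $[0,\kappa]$ is attained at $\bar t=\min\{\kappa,1\}$. Since $\bar t\le\kappa$, we obtain
$$\|R\|_0^2\le\frac{(E-g\kappa)\bar t}{(1+\bar t)^2}\le\psi(\bar t),\qquad\text{where}\quad\psi(t)=\frac{(E-gt)t}{(1+t)^2}.$$
The derivative $\psi'(t)=\big(E-(E+2g)t\big)/(1+t)^3$ is negative for $t\ge\rho$. By (4.10), $\bar t\ge\rho$. Hence $\|R\|_0^2\le\psi(\rho)=\rho^2E/(1+\rho)^2$, which is (4.6). □

Write $E_k=E(X_k)$. If $E_k=0$, then $\mathcal R(X_k)=0$ by Lemma 2.2(iii), and both algorithms remain at $X_k$. We exclude this trivial case when $E_k$ occurs in a denominator.

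**Theorem 4.5.** *Assume (1.4), and let $\{X_k\}$ be generated by Algorithm 1 from any strict contraction. Then*
$$E_{k+1}\le\frac{E_k^3}{3E_k^2+3gE_k+g^2}\qquad(k\ge0). \tag{4.11}$$
*In particular, $E_k\le3^{-k}E_0$. If $g>0$, then $E_{k+1}\le E_k^3/g^2$ for every $k$, and (1.8) holds.*

**Proof.** Consider the normalized step. Lemma 4.4 with $V=Y$ and Lemma 4.3 give
$$E(Y)\le\frac{\rho^2E/(1+\rho)^2}{1-\rho/(1+\rho)^2}=\frac{\rho^2E}{1+\rho+\rho^2}=\frac{E^3}{3E^2+3gE+g^2}.$$
This proves (4.11). For $g>0$, it can be written as $1+g/E_{k+1}\ge(1+g/E_k)^3$, and (1.8) follows by induction. □

**Corollary 4.6.** *Under the assumptions of Theorem 4.5, the following statements hold.*

*(i) $\|\mathcal R(X_k)\|_F^2\le4(\|A\|+\|D\|)E_k\to0$, and every accumulation point of the bounded sequence $\{X_k\}$ solves (1.1).*

*(ii) If $g>0$ or $\dim\ker M\le1$, then $S$ is the only solution with $\sigma(D-CS)=\{\tau_j\}$, and $\|X_k-S\|_F^2\le E_k/\mu\to0$. For $g>0$,*
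$$\|X_k-S\|_F^2\le\frac1{(1+g/E_0)^{3^k}-1}. \tag{4.12}$$

*(iii) If $M$ is also a nonsingular or an irreducible singular M-matrix, then $X_k$ converges to the minimal nonnegative solution. This includes (1.5) for all $\alpha\in[0,1)$ and $c\in(0,1]$.*

**Proof.** The estimates follow from Theorem 4.5 and Lemma 2.2(iii).

For the uniqueness in (ii), note that the graph of such a solution is an invariant subspace of $H$ with spectrum $\{\tau_j\}$. If $g>0$, this is a spectral subspace, so it is unique. If $\dim\ker H\le1$, it is the sum of the root subspaces of the positive eigenvalues and an invariant subspace, of prescribed dimension, of at most one Jordan block at zero. Again it is unique.

In (iii) we have $\dim\ker M\le1$. For the minimal nonnegative solution $X^*$, the spectrum of $D-CX^*$ consists of the $n$ rightmost eigenvalues of $H$ [4]. Hence $X^*=S$. □

**Remark.** Since $E_{k+1}\le E_k/3$, we have $E_{k+1}\le\frac12(\mathrm{tr}\,D_{X_k}-\mathrm{tr}\,D_{X_{k+1}})$. By (3.3), the right side is available from the coefficient matrices. It bounds every eigenvalue error and can serve as a stopping criterion. When $g=0$ and $\dim\ker M\ge2$, the eigenvalues and residuals still converge, but we do not prove convergence of the whole sequence $\{X_k\}$.

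### 4.3. Convergence of Algorithm 2

A rough inner solution is enough to drive the error to zero.

**Theorem 4.7.** *Assume (1.4), and let $\{X_k\}$ be generated by Algorithm 2 from any strict contraction. Let $\eta_k$ be the ADI error factor at step $k$. Then*
$$E_{k+1}\le\frac43\Big(\frac{E_k}{2E_k+g}+\eta_k\Big)^2E_k. \tag{4.13}$$
*If $\eta_k\le\eta<\sqrt3/2$ for all $k$, then also*
$$E_{k+1}\le\Big(\frac12+\frac23\eta^2\Big)E_k. \tag{4.14}$$
*In that case Corollary 4.6 remains valid, except for (4.12). If in addition $g>0$ and $\eta_k=O(E_k)$, then $E_{k+1}=O(E_k^3)$.*

**Proof.** Consider the normalized step and put $V=\widetilde Y$. We have $E=\|S\|_0^2$. By (2.8),
$$\|Y\|_{\mathcal L}^2=\langle Y,\mathcal L_0S\rangle\le\|Y\|_{\mathcal L}\sqrt E.$$
Also $E=\langle S,Y\rangle_{\mathcal L}$, and $\|S\|_{\mathcal L}^2=E+\theta\le2E$ by (4.8). The Cauchy–Schwarz inequality now gives
$$E/2\le\|Y\|_{\mathcal L}^2\le E. \tag{4.15}$$
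The upper bound, Lemma 4.4 and Proposition 3.3 prove (4.13).

For (4.14), take a singular value decomposition $V=\sum_is_iu_iv_i^H$. Then $VG_V^{-1}=V+V_1$, where $V_1=\sum_i\nu_is_iu_iv_i^H$ and $\nu_i=s_i^2/(1-s_i^2)\le1/3$. With $\ell_i=u_i^HAu_i+v_i^HDv_i\ge0$,
$$\langle V_1,V\rangle_{\mathcal L}=\sum_i\ell_i\nu_is_i^2\ge3\sum_i\ell_i\nu_i^2s_i^2=3\|V_1\|_{\mathcal L}^2.$$
Hence (2.10) gives
$$\begin{aligned}E-E(V)&=\langle V+V_1,\,2Y-V\rangle_{\mathcal L}\\&\ge\|Y\|_{\mathcal L}^2-\|Y-V\|_{\mathcal L}^2+2\langle V_1,Y-V\rangle_{\mathcal L}+3\|V_1\|_{\mathcal L}^2\\&\ge\|Y\|_{\mathcal L}^2-\tfrac43\|Y-V\|_{\mathcal L}^2.\end{aligned}$$
By Proposition 3.3 and (4.15), the last expression is at least $(1-\frac43\eta^2)E/2$. This is (4.14). The remaining assertions follow from Lemma 2.2(iii) and (4.13). □

**Remark.** If $M\succ0$, one set of parameters serves for all outer steps. While $E_k\le E_0$, both spectra lie in $[a,\bar a]$, where $a=\min\{\lambda_1,\tau_1\}$ and $\bar a=\max\{\lambda_m,\tau_n\}+E_0$. Take $p_j=4^{2j-1}a$ for $1\le j\le\lceil\log_{16}(\bar a/a)\rceil$. Every point of the interval is within a factor $4$ of some $p_j$, so $|r|\le3/5$ there. Thus $\eta_k\le9/25$, and $E_k\le0.6^kE_0$ by induction. We do not claim Theorem 4.2 for Algorithm 2; in particular, the rank of the residual may grow.

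## 5. Examples

The examples below are analytic. They show that (4.11) is sharp, evaluate it for the transport problem, and explain why iteration (1.3) has to be modified.

**Example 5.1 (Sharpness).** Let $m=n=1$, and consider a normalized step with $E>0$. By (2.7) and (4.8), $g=(P+Q)(1-|S|^2)$ and $E=(P+Q)|S|^2$. So $\rho=|S|^2$ and $Y=S/(1+\rho)$. Formula (2.11) gives
$$E(Y)=\frac{(P+Q)|S-Y|^2}{1-|Y|^2}=\frac{\rho^2E}{1+\rho+\rho^2}.$$
Hence (4.11) is an equality at every step. Any $E_0>0$ and $g\ge0$ occur: take $X_0=0$, $P=Q=(E_0+g)/2$ and $S^2=E_0/(E_0+g)$. Padding $A$ and $D$ with large diagonal entries, and $B$ with zeros, gives equality in all dimensions.

**Example 5.2 (The transport equation).** Take the data (1.5) with $c<1$, and let $X_0=0$. Then
$$E_0=\mathrm{tr}(CS)=w^TSw\le\sum_iq_i.$$
To estimate the gap, put $p(x)=1-2\alpha x-(1-\alpha^2)x^2$. A direct calculation gives
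$$\sum_i\Big(\frac{q_i}{\delta_i-x}+\frac{q_i}{\gamma_i+x}\Big)=\sum_i\frac{c\,c_i}{p(c\omega_ix)}.$$
The set $\{x:p(x)>c\}$ is an interval containing $0$, of length at least $2\sqrt{1-c}$. On it all denominators are positive and the sum is less than one, so $M+x\Sigma\succ0$. Therefore $g\ge2\sqrt{1-c}$.

The tests in [1] use the composite four-point Gauss–Legendre rule. Its first panel contributes $25/6$ to $\sum c_i/\omega_i$, and on the other panels the rule underestimates the integral of $1/\omega$. Thus $E_0\le\frac{25}{12}+\frac12\ln\frac n4$. The hardest test in [1] has $n=4096$ and $c=1-10^{-6}$, so $E_0<5.6$ and $g\ge0.002$. In exact arithmetic, (4.12) then guarantees $\|X_{12}-S\|_F<10^{-40}$.

**Example 5.3 (Nonreal eigenvalues in the classical method).** Let $\beta_1=\sqrt{8/9}$, $\beta_2=\sqrt{15/16}$ and
$$A=\begin{bmatrix}3&0&-\varepsilon\beta_1\\0&3&-\varepsilon\beta_2\\-\varepsilon\beta_1&-\varepsilon\beta_2&2\end{bmatrix},\qquad D=\begin{bmatrix}6&-12\varepsilon\\-12\varepsilon&13\end{bmatrix},\qquad B=C^T=\begin{bmatrix}3&0\\0&4\\0&0\end{bmatrix}.$$
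For small $\varepsilon>0$, $M$ is a symmetric positive definite M-matrix. The first iterate of (1.3) satisfies
$$X^{(1)}=\begin{bmatrix}1/3&\varepsilon/4\\\varepsilon/3&1/4\\\varepsilon\beta_1/24&\varepsilon\beta_2/60\end{bmatrix}+O(\varepsilon^2),\qquad A-X^{(1)}C=2I-\varepsilon\begin{bmatrix}0&1&\beta_1\\1&0&\beta_2\\1/\beta_1&1/\beta_2&0\end{bmatrix}+O(\varepsilon^2).$$
The last displayed matrix has the characteristic polynomial $z^3-3z-(\beta_1/\beta_2+\beta_2/\beta_1)$. Since $\beta_1/\beta_2+\beta_2/\beta_1>2$, two of its roots are nonreal. Hence $A-X^{(1)}C$ has nonreal eigenvalues for small $\varepsilon>0$. So Theorem 4.1 does not extend to $\mathrm{rank}\,B=2$, even for symmetric M-matrices.

**Example 5.4 (Breakdown of the classical method).** Let $m=n=3$ and
$$A=D=\mathrm{Diag}(1,10^2,10^4),\qquad K=I-\tfrac23ee^T,\qquad B=C=tA^{1/2}KA^{1/2}.$$
Since $K^2=I$, we have $M\succ0$ for $0\le t<1$. The first iterate of (1.3) is $X^{(1)}=tY$, where $Y_{ij}=K_{ij}\sqrt{A_{ii}A_{jj}}/(A_{ii}+A_{jj})$. The diagonal entries of $Y$ equal $1/6$, and the others have modulus less than $1/15$. So $\det Y>0$.

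At $t=1$ we have $BA^{-1}B=A$, and hence
$$A-YB=(B-YA)A^{-1}B=AYA^{-1}B.$$
This matrix has a negative determinant, because $\det K=-1$. At $t=0$ the determinant of $A-X^{(1)}C$ is positive. For some $t\in(0,1)$, therefore, $A-X^{(1)}C$ and its transpose $D-CX^{(1)}$ are both singular, and the second step of (1.3) is not well defined. For the same equation $g>0$, so Algorithm 1 converges from every strict contraction, with the bounds (1.8) and (4.12).
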